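\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\sel}{\operatorname{v}}
\newcommand{\Op}{O_{\mathrm p}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}

\title{A Short Proof of the Limit Theorem for the\\ Panel Information Matrix Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The panel information matrix (PIM) test checks the likelihood of a fixed-effects model with $n$ individuals and $T$ periods. \citet{S26} showed that its null limit is central chi-square for the target likelihood as $n,T\to\infty$, and chi-square with noncentrality proportional to $\rho$ for the profile likelihood when $n/T^2\to\rho<\infty$. We give a simpler proof of both statements under the same hypotheses. The main step is to linearize the individual scores instead of expanding the indicator. Since $\sqrt T(\hat\theta-\theta_0)=\Op(n^{-1/4})$ in both cases, one linearization yields the bias of the estimator, the drift of the indicator and the consistency of the variance estimator. One elementary lemma supplies the moments. The proof treats a vector parameter directly and uses neither cumulant bounds nor imported expansions.
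\end{abstract}

\section{Introduction}

The information matrix test of \citet{W82} asks whether the outer product of the score and the Hessian cancel on average, as they must under correct specification. Fixed effects appear to threaten this test, because incidental parameters \citep{NS48} bias both the score and the information identity by terms of order $1/T$. \citet{S26} showed that the damage is limited. His panel information matrix (PIM) statistic keeps a central $\chi^2$ limit when $n/T^2\to0$, and has a noncentral one when $n/T^2$ tends to a positive constant. It also needs no third-derivative correction of the kind that arises in cross-sections \citep{L84}.

This paper gives a simpler proof of that result, Theorem~3.1 of \citet{S26}. The original argument, the only one we know, finds stochastic orders for four derivatives of the test indicator. It then expands both the indicator and its variance estimator to fourth order. Its moment bounds come from a cumulant inequality and the Leonov--Shiryaev formula, and it imports two stochastic expansions, one for the estimator and one for the profile likelihood.

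Three observations replace these steps. First, the indicator is exactly quadratic in the score, so it is enough to linearize the score and the Hessian. This treats the estimator, the indicator and the variance estimator together, for both likelihoods. Second, the profile likelihood agrees to order $T^{-2}$ with the likelihood at a one-step estimate of the fixed effect, so its expansion is Taylor's formula. Third, each constant in the noncentrality is the limiting mean of a polynomial of degree at most four in centered time averages. A single lemma shows that all such limits exist, and none has to be computed.

The hypotheses are those of \citet{S26}. They include his high-level condition on remainder terms, which we use once, for the profile likelihood only. Appendix~\ref{app:ass} makes explicit the conventions under which they are read.

Several ingredients are borrowed. The plan of comparing the profile likelihood with the target likelihood is from \citet{S26}. The expansion that links them is known \citep{AH07,S23}, as are the orders of the score and information biases \citep{SST23}. We derive it from the familiar fact that the value of a maximum is insensitive to small errors in the maximizer. Cutting a product at its largest time gap is the method of \citet{DL99}. Linearizing the scores is the nonlinear counterpart of the algebra behind dispersion tests of slope homogeneity, where the condition $\sqrt n/T\to0$ already appears \citep{PY05}.

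Section~\ref{sec:lik} sets up the two likelihoods, Section~\ref{sec:pim} states the results, and Section~\ref{sec:con} concludes. Appendices~\ref{app:ass}--\ref{app:proofs} contain the assumptions, two intermediate lemmas and the proofs. Appendix~\ref{app:ns} checks the noncentrality in an example.

\section{Pseudo-likelihoods with fixed effects}\label{sec:lik}

Individual $i=1,\dots,n$ has outcomes $Y_{it}$ and covariates $X_{it}$ for $t=1,\dots,T$, initial values $Y_{i,1-L},\dots,Y_{i0}$, and an unobserved effect $\alpha_{i0}\in\J\subset\R$. Let $\G_i$ be the $\sigma$-field generated by the effect, the initial values and the whole covariate sequence. Given $\G_i$ and the earlier outcomes, $Y_{it}$ has log-density $\ell_{it}(\theta_0,\alpha_{i0})$. Here $\theta\in\Theta\subset\R^p$, and $\ell_{it}(\theta,\alpha)$ involves the outcomes only through $Y_{i,t-L},\dots,Y_{it}$. Put $\ell_i(\theta,\alpha)=T^{-1}\sum_t\ell_{it}(\theta,\alpha)$.

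We write $\E_0$ for expectation given all the $\G_i$, and $\E$ for unconditional expectation. The Euclidean norm of an array is $|\cdot|$, and $\|X\|_r=(\E|X|^r)^{1/r}$. Constants $C$ are nonrandom and do not depend on $n$, $T$ or $i$.

\subsection{Target and profile likelihoods}

Let $\alpha_i^\ft(\theta)$ maximize $\E_0\ell_i(\theta,\cdot)$ and let $\hat\alpha_i(\theta)$ maximize $\ell_i(\theta,\cdot)$ over $\J$. The target and profile likelihoods are
\[
\ell_i^\ft(\theta)=\ell_i(\theta,\alpha_i^\ft(\theta)),\qquad
\ell_i^\fp(\theta)=\ell_i(\theta,\hat\alpha_i(\theta)).
\]
A symbol without a superscript refers to either one. Thus $\hat\theta$ maximizes $\sum_i\ell_i(\theta)$, and $\ell_{i,k}(\theta)$ is the $k$th derivative of $\ell_i(\theta)$. The score and Hessian at the truth are
\[
s_i=\ell_{i,1}(\theta_0),\qquad h_i=\ell_{i,2}(\theta_0).
\]

The curve $\alpha_i^\ft$ is $\G_i$-measurable and passes through $\alpha_{i0}$ at $\theta_0$. Hence $\exp(T\ell_i^\ft(\theta))$ is an ordinary family of conditional densities that contains the true one. As in \citet{S26}, the null hypothesis is that the model is regular and correctly specified, so that this family obeys the Bartlett identities \citep{PS06}
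\begin{equation}\label{eq:bartlett}
\E_0 s_i^\ft=0,\qquad \E_0\bigl[Ts_i^\ft s_i^{\ft\prime}+h_i^\ft\bigr]=0 .
\end{equation}

\section{The PIM statistic and its limit}\label{sec:pim}

Let $\sel(\cdot)$ select $q$ of the distinct entries of a symmetric $p\times p$ matrix. The individual indicator and its average are
\[
D_i(\theta)=\sel\bigl(T\ell_{i,1}(\theta)\ell_{i,1}(\theta)'+\ell_{i,2}(\theta)\bigr),\qquad
D(\theta)=\frac1n\sum_i D_i(\theta),
\]
and the PIM statistic is
\[
\W=nD(\hat\theta)'\widehat V^{-1}D(\hat\theta),\qquad
\widehat V=\frac1n\sum_i D_i(\hat\theta)D_i(\hat\theta)'.
\]
The first lemma concerns a single individual at the true parameter. Write $A_i=\partial_{\theta'}D_i(\theta_0)$.

\begin{lem}\label{lem:moments}
Under Assumptions~\ref{a:samp}--\ref{a:id}, the following hold for each likelihood as $T\to\infty$.
\begin{enumerate}
\item[(i)] $\|\sqrt T s_i\|_4$ and $\|D_i^\ft(\theta_0)\|_4$ are bounded, and $\|D_i(\theta_0)-D_i^\ft(\theta_0)\|_2\to0$.
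\item[(ii)] $\E[h_i\otimes h_i]$ converges, and the limits
\[
\beta=\lim T\,\E s_i,\quad \gamma=\lim T\,\E D_i(\theta_0),\quad H=\lim\E h_i,\quad A=\lim\E A_i
\]
exist, with $H$ nonsingular.
\end{enumerate}
\end{lem}

Here $\beta$ is the score bias and $\gamma$ is the information bias. Both vanish for the target likelihood. Define
\begin{equation}\label{eq:kappa}
b=-H^{-1}\beta,\qquad
\kappa=\gamma+Ab+\lim_{T\to\infty}\sel\bigl(\E[h_ibb'h_i]\bigr).
\end{equation}
The second lemma shows that estimation adds only a deterministic drift.

\begin{lem}\label{lem:plugin}
Suppose Assumptions~\ref{a:samp}--\ref{a:id} hold and $n,T\to\infty$. For the profile likelihood, let $n/T^2\to\rho\in[0,\infty)$. For the target likelihood, impose no relation between $n$ and $T$, and set $\rho=0$. Then
\begin{gather}
\sqrt nD(\hat\theta)=\sqrt nD^\ft(\theta_0)+\sqrt\rho\,\kappa+\op(1),\label{eq:drift}\\
\frac1n\sum_i\bigl|D_i(\hat\theta)-D_i^\ft(\theta_0)\bigr|^2=\op(1).\label{eq:close}
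\end{gather}
\end{lem}

The central limit theorem for independent summands now gives the result. The matrix $V$ is the limiting variance in Assumption~\ref{a:var}.

\begin{thm}[\citealp{S26}]\label{thm:main}
Suppose Assumptions~\ref{a:samp}--\ref{a:var} hold and $n,T\to\infty$.
\begin{enumerate}
\item[(i)] $\W^\ft\dto\chi^2_q$, whatever the relative growth of $n$ and $T$.
\item[(ii)] If $n/T^2\to\rho\in[0,\infty)$, then $\W^\fp\dto\chi^2_q(\rho\,\kappa'V^{-1}\kappa)$, where $\kappa$ is given by \eqref{eq:kappa} for the profile likelihood.
\end{enumerate}
\end{thm}

\begin{rem}
The vector $\kappa$ is the $\kappa(\theta_0)$ of \citet{S26}, who derives it for scalar $\theta$. Its three terms are the limits of his $B_T^{\mathrm{info}}$, $B_{T,1}^{\mathrm{score}}$ and $B_{T,2}^{\mathrm{score}}$. For the last one, note that at $\theta_0$ we have $T^{-1}\partial_\theta^2D_i=2h_i^2+2s_i\ell_{i,3}+T^{-1}\ell_{i,4}$, and only the first summand survives in the limiting mean.
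\end{rem}

\section{Conclusion}\label{sec:con}

The limit theory of the PIM test follows from linearizing the individual scores. Estimation moves each normalized score $\sqrt Ts_i$ by an amount of order at most $n^{-1/4}$. This is too small to affect the variance, while its square is just large enough to affect the mean when $\rho>0$. We have not revisited the bootstrap theory of \citet{S26}, and we have not replaced his remainder condition by primitive ones.

\appendix

\section{Assumptions}\label{app:ass}

Assumptions~\ref{a:samp}--\ref{a:var} are the parts of Assumptions A.1--A.4 and A.6 of \citet{S26} that we use.

\begin{ass}[Sampling]\label{a:samp}
\textup{(i)} Individuals are independent and identically distributed.
\textup{(ii)} The shift $\tau$, which advances outcomes and covariates by one period and fixes $\alpha_{i0}$, preserves the law of an individual's data. The log-density of period $t+1$ is $\ell_{it}\circ\tau$.
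\textup{(iii)} Given $\G_i$, the outcomes are strongly mixing, with coefficient at most $Ca^m$ at lag $m$, for some $a\in(0,1)$.
\end{ass}

The second sentence of (ii) spells out the stationarity of period contributions, on which \citet{S26} also relies to define $\kappa$. Below, a derivative $\partial_\theta^k\partial_\alpha^m$ is called \emph{mixed} if $m\ge1$ and \emph{pure} if $m=0$.

\begin{ass}[Moments]\label{a:mom}
There are $\G_i$-measurable $M_i\ge1$ with $\E M_i^{36}<\infty$, and a constant $c>0$, such that the following hold for all $T$.
\begin{enumerate}
\item[(i)] $\E_0|z_t-\E_0z_t|^9\le M_i^9$ whenever $z_t$ is the period-$t$ contribution, at the true parameter, to a derivative of $\ell_i^\ft(\theta)$ or a mixed derivative of $\ell_i(\theta,\alpha)$ of order at most four.
\item[(ii)] $\E_0\sup_\theta|\ell_{i,k}(\theta)|^{16}\le M_i^{16}$ for $1\le k\le4$ and both likelihoods. The same bound, with the supremum over $\Theta\times\J$, holds for the mixed derivatives of $\ell_i(\theta,\alpha)$ of order at most five.
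\item[(iii)] Near $\theta_0$, both $|\E_0\partial_\alpha^2\ell_i(\theta,\alpha_i^\ft(\theta))|$ and the smallest singular value of $n^{-1}\sum_i\ell_{i,2}(\theta)$ are at least $c$.
\end{enumerate}
\end{ass}

In terms of the envelopes $d_i$ and $D_i$ in Assumption A.2 of \citet{S26}, one may take $M_i=C(1+d_i^{1/9}+D_i^{1/16})$. A period contribution is the difference of the sums for two consecutive values of $T$. By stationarity, the suprema in (ii) of mixed derivatives of a single $\ell_{it}$ therefore have finite sixteenth moments too.

\begin{ass}[Remainders]\label{a:rem}
Remainder terms keep their rate in $T$ under differentiation and under expectation.
\end{ass}

This hypothesis is stated in words in the source. We apply it only to the two remainders in Lemma~\ref{lem:expand}, and all that we take from it is \eqref{eq:rem}: their derivatives have the same order in $L^4$ as they have in probability. Lemma~C.2 of \citet{S26} uses it in the same way, taking variances of expressions that contain the squares of these derivatives. Theorem~\ref{thm:main}(i) does not need it.

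\begin{ass}[Identification]\label{a:id}
$\Theta$ is compact and convex, $\J$ is a compact interval, and $(\theta_0,\alpha_{i0})$ is almost surely interior to $\Theta\times\J$. This point is a well-separated maximizer of $\E_0\ell_i(\theta,\alpha)$, and $\hat\theta\pto\theta_0$.
\end{ass}

As usual, well separated means that outside any ball around the maximizer the criterion is lower by a positive margin that does not shrink with $T$. The margin may depend on $\G_i$. The source also assumes rates for $\hat\theta$, which we derive instead.

\begin{ass}[Variance]\label{a:var}
$\operatorname{var}_0(\sqrt nD^\ft(\theta_0))$ converges in probability to a nonsingular constant matrix $V$.
\end{ass}

\section{Intermediate results}\label{app:inter}

This appendix concerns one individual, whose index we drop. Let $\ell_{km}$ be any entry of $\partial_\theta^k\partial_\alpha^m\ell(\theta,\alpha)$, and put
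\[
\lambda_{km}=\E_0\ell_{km},\qquad l_{km}=\ell_{km}-\lambda_{km},\qquad j=-\lambda_{02}.
\]
These are evaluated on the curve $(\theta,\alpha^\ft(\theta))$, and at $\theta_0$ unless stated otherwise. Near $\theta_0$ we have $\lambda_{01}=0$ and $j\ge c$, so $\partial_\theta\alpha^\ft=\lambda_{11}/j$ by the implicit function theorem.

To count powers of $M$, give a factor $\lambda_{km}$ or $l_{km}$ weight $1$ if it is mixed and weight $2k$ if it is pure. A \emph{form of degree $r$ and weight $w$} is a finite sum of terms, each the product of a constant, a power of $1/j$, some $\lambda$'s and exactly $r$ of the $l$'s, with total weight at most $w$. We use only factors with $k+m\le5$, centered ones with $k+m\le4$, and pure ones with $k\le3$.

Differentiation along the curve is the operator $\partial_\theta+(\lambda_{11}/j)\partial_\alpha$. It preserves the degree and adds at most two to the weight. In particular, the $k$th derivative $\ell_k^\ft$ of the target likelihood differs from $\ell_{k0}$, period by period, by a combination of mixed derivatives whose coefficients are forms of degree $0$ and weight $2k-1$. It follows that $\lambda_k^\ft=\E_0\ell_k^\ft$ and $l_k^\ft=\ell_k^\ft-\lambda_k^\ft$ are forms of weight $2k$ and degrees $0$ and $1$. It also follows that the envelopes of Assumption~\ref{a:mom} extend to pure factors. Thus every factor of weight $w$ satisfies
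\begin{equation}\label{eq:env}
|\lambda_{km}|\le CM^w,\qquad
l_{km}=\frac1T\sum_tx_t\ \text{ with }\ \E_0x_t=0,\ \ (\E_0|x_t|^9)^{1/9}\le CM^w .
\end{equation}

We use Davydov's inequality \citep[Corollary~A.2]{HH80}, applied conditionally on $\G$. If two $\sigma$-fields have strong mixing coefficient $\mathfrak a$, if $U$ and $U'$ are measurable with respect to the first and the second, and if $1/u+1/u'<1$, then
\[
|\operatorname{cov}(U,U')|\le8\,\mathfrak a^{1-1/u-1/u'}\|U\|_u\|U'\|_{u'} .
\]

\begin{lem}\label{lem:forms}
Under Assumptions~\ref{a:samp}, \ref{a:mom} and~\ref{a:id}, let $P$ be a form of degree $r\le8$ and weight at most $36$. Then $T^{\lceil r/2\rceil}\E P$ is bounded, and it converges if $r\le4$.
\end{lem}

\begin{proof}
Each $\lambda$ is the conditional mean of an average of an integrable stationary sequence, so it converges in $L^1$ by the ergodic theorem. Also $j\ge c$. By \eqref{eq:env} and dominated convergence, it is enough to consider
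\[
S=T^{-\lfloor r/2\rfloor}\sum_{t_1,\dots,t_r\le T}\E_0\bigl[x^1_{t_1}\cdots x^r_{t_r}\bigr],
\]
where $x^1,\dots,x^r$ are sequences as in \eqref{eq:env} and $\Pi$ is the product of their envelopes. We show that $|S|\le C\Pi$, and that $S$ converges in probability if $r\le4$. For $r=1$ we have $S=0$.

\emph{The bound.} Sort the dates, let $g$ be the largest gap between neighbors, and cut the product there into an early and a late group. Given $\G$, each $x_t$ depends only on $Y_{t-L},\dots,Y_t$. Since $r/9\le8/9$, the inequalities of Davydov and H\"older give, with $\varphi=a^{1/9}$,
\begin{equation}\label{eq:cut}
\bigl|\E_0[x^1_{t_1}\cdots x^r_{t_r}]-\E_0[\text{early}]\,\E_0[\text{late}]\bigr|\le C\Pi\varphi^g .
\end{equation}
At most $r!\,T(g+1)^{r-1}$ tuples have largest gap $g$, so the right side sums to at most $C\Pi T$. The sum of the absolute moments is therefore at most $C\Pi T$ plus finitely many products of two shorter sums of the same kind. Because $\lfloor k/2\rfloor+\lfloor(r-k)/2\rfloor\le\lfloor r/2\rfloor$, induction on $r$ bounds it by $C\Pi T^{\lfloor r/2\rfloor}$.

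\emph{The limit.} For $r=4$, subtract from each moment its three pairings, that is, the three products of two second moments. A pairing is at most $C\Pi\varphi^g$ if one of its pairs straddles the cut. The only pairing that can fail to do so is the product subtracted in \eqref{eq:cut}. The differences thus sum to at most $C\Pi T=o(T^2)$, which reduces $r=4$ to $r=2$.

For $r\in\{2,3\}$, one group is a single centered factor, so the moment itself is at most $C\Pi\varphi^g$. This bound is summable over the lags $d_k=t_k-\min(t_1,\dots,t_r)$. It therefore suffices to show, for fixed lags, that the time averages of $\xi_t=x^1_{t+d_1}\cdots x^r_{t+d_r}$ converge in $L^1$.

Centering given $\G$ makes $x_t$ nonstationary, but only slightly. The outcomes are Markov with the same transition law in every period, so
\[
x_{t+u}-x_u\circ\tau^t=\E_0[x_{t+u}\mid Y_1,\dots,Y_t].
\]
By duality, Davydov's inequality with exponents $3/2$ and $9$ bounds the $L^3$ norm of the right side by $C\varphi^u$. Hence $\|\xi_{t+u}-\xi_u\circ\tau^t\|_1\le C\varphi^u$ for all $t$. For each $u$, the averages of $\xi_u\circ\tau^t$ converge in $L^1$ by the ergodic theorem. Letting $u\to\infty$ shows that the averages of $\xi_t$ are Cauchy in $L^1$.
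\end{proof}

The next lemma compares the two likelihoods. As functions of $\theta$, define
\[
\Gamma=\ell^\fp-\ell^\ft,\qquad
Q=\frac{l_{01}^2}{2j},\qquad
K=\frac{l_{01}^2l_{02}}{2j^2}+\frac{l_{01}^3\lambda_{03}}{6j^3},
\]
and write $\Gamma_k$, $Q_k$, $K_k$ for their $k$th derivatives at $\theta_0$. Then $Q_k$ is a form of degree $2$ and weight $2+2k$, and $K_1$ is a form of degree $3$ and weight $6$.

\begin{lem}\label{lem:expand}
Under Assumptions~\ref{a:samp}, \ref{a:mom} and~\ref{a:id}, for $\theta$ in a neighborhood of $\theta_0$ that may depend on $\G$,
\[
\Gamma-Q=\Op(T^{-3/2}),\qquad \Gamma-Q-K=\Op(T^{-2}).
\]
Hence, under Assumption~\ref{a:rem},
\begin{equation}\label{eq:rem}
\|\Gamma_k-Q_k\|_4=O(T^{-3/2})\quad(k=1,2,3),\qquad
\|\Gamma_1-Q_1-K_1\|_4=O(T^{-2}).
\end{equation}
\end{lem}

\begin{proof}
Fix $\theta$ and put $\psi(\alpha)=\ell(\theta,\alpha)$. By Davydov's inequality, the first four derivatives of $\psi-\E_0\psi$ have second moments $O(1/T)$, uniformly in $\alpha$. Since $\sup|f|\le C\int_\J(|f|+|f'|)$, the suprema of the first three are $\Op(T^{-1/2})$. Consequently $\psi(\alpha)-\psi(\alpha_0)$ and $\psi''(\alpha)$ are uniformly within $CM|\theta-\theta_0|+\op(1)$ of their conditional means at $\theta=\theta_0$. Take $\theta$ close enough to $\theta_0$. By Assumptions~\ref{a:mom} and~\ref{a:id}, with probability tending to one, $\hat\alpha$ and $\alpha^\ft$ then lie in a $\G$-measurable interval, interior to $\J$, on which $\psi''\le-c/2$.

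Now $\psi'(\alpha^\ft)=l_{01}$ and $\psi'(\hat\alpha)=0$. The mean value theorem gives $\hat\alpha-\alpha^\ft=\Op(T^{-1/2})$, and then
\[
0=l_{01}-j(\hat\alpha-\alpha^\ft)+\Op(T^{-1}).
\]
The one-step value $\tilde\alpha=\alpha^\ft+l_{01}/j$ is thus within $\Op(T^{-1})$ of the stationary point $\hat\alpha$, so $\psi(\hat\alpha)=\psi(\tilde\alpha)+\Op(T^{-2})$. Taylor's formula at $\alpha^\ft$ gives
\[
\psi(\tilde\alpha)-\psi(\alpha^\ft)
=\frac{l_{01}^2}{j}+\frac{(l_{02}-j)\,l_{01}^2}{2j^2}+\frac{\lambda_{03}\,l_{01}^3}{6j^3}+\Op(T^{-2})
=Q+K+\Op(T^{-2}).
\]
Finally, $K=\Op(T^{-3/2})$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:moments}}]
Drop the index $i$ and evaluate at $\theta_0$. By \eqref{eq:bartlett}, $s^\ft=l_1^\ft$. Apply Lemma~\ref{lem:forms} to even powers of entries, the largest weight being $32$, for $Q_3^4$. Together with \eqref{eq:rem}, this gives
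\begin{equation}\label{eq:sizes}
\|s^\ft\|_8+\|l_2^\ft\|_2=O(T^{-1/2}),\qquad
\|Q_k\|_4+\|\Gamma_k\|_4=O(T^{-1})\quad(k=1,2,3).
\end{equation}
Part (i) follows, because $\|h^\ft\|_4$ is bounded, $s^\fp=s^\ft+\Gamma_1$, and
\[
D^\fp-D^\ft=\sel\bigl(Ts^\ft\Gamma_1'+T\Gamma_1s^{\ft\prime}+T\Gamma_1\Gamma_1'+\Gamma_2\bigr).
\]

For (ii), substitute $\ell_k^\fp=\lambda_k^\ft+l_k^\ft+\Gamma_k$, and use \eqref{eq:bartlett}, \eqref{eq:rem}, \eqref{eq:sizes} and the Cauchy--Schwarz inequality. Up to errors $O(T^{-1/2})$,
\begin{gather*}
T\,\E s^\fp\approx T\,\E Q_1,\qquad
\E h^\fp\approx\E\lambda_2^\ft,\qquad
\E\ell_3^\fp\approx\E\lambda_3^\ft,\qquad
\E[h^\fp\otimes h^\fp]\approx\E[\lambda_2^\ft\otimes\lambda_2^\ft],\\
T\,\E[s^\fp\otimes h^\fp]\approx T\,\E[s^\ft\otimes l_2^\ft]+T\,\E[Q_1\otimes\lambda_2^\ft],\\
T\,\E D^\fp\approx\sel\Bigl(T^2\,\E\bigl[s^\ft(Q_1+K_1)'+(Q_1+K_1)s^{\ft\prime}+Q_1Q_1'\bigr]+T\,\E Q_2\Bigr).
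\end{gather*}
Every term on the right is $T^{\lceil r/2\rceil}$ times the mean of a form of degree $r\le4$ and weight $8$, so it converges by Lemma~\ref{lem:forms}. This covers $\E A_i$ as well, since the entries of $A_i$ are sums of entries of $Ts_i\otimes h_i$ and $\ell_{i,3}$. For the target likelihood, put $\Gamma=Q=K=0$ in the same lines. Finally, $n^{-1}\sum_ih_i\pto H$ by Chebyshev's inequality, so $H$ is nonsingular by Assumption~\ref{a:mom}(iii).
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:plugin}}]
A bar denotes an average over individuals. For independent and identically distributed $Z_i$ we use $\bar Z=\E Z_i+\Op(n^{-1/2}\|Z_i\|_2)$. Put
\[
\delta=\hat\theta-\theta_0,\qquad
F_i=1+\max_{2\le k\le4}\sup_\theta|\ell_{i,k}(\theta)|,\qquad
U_i=F_i^2\bigl(1+\sqrt T|s_i|\bigr).
\]
Then $\|U_i\|_2$ is bounded, by Assumption~\ref{a:mom}(ii) and Lemma~\ref{lem:moments}(i). The only expansion we need is
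\begin{equation}\label{eq:lin}
\ell_{i,1}(\hat\theta)=s_i+h_i\delta+O(F_i|\delta|^2),\qquad
\ell_{i,2}(\hat\theta)=h_i+\ell_{i,3}(\theta_0)[\delta]+O(F_i|\delta|^2),
\end{equation}
where the implied constants are nonrandom.

\emph{The estimator.} Average the first equation. Since $\hat\theta$ is consistent and $\theta_0$ is interior, the left side vanishes with probability tending to one. Hence
\[
(H+\op(1))\,\delta=-\bar s=-\E s_i+\Op((nT)^{-1/2}).
\]
So $\delta=\Op((nT)^{-1/2})$ for the target likelihood, and $\delta=(b+\op(1))/T+\Op((nT)^{-1/2})$ for the profile likelihood. In both cases
\[
\sqrt n\,\delta\pto\sqrt\rho\,b,\qquad
\omega:=n^{1/4}\sqrt T\,\delta\pto\rho^{1/4}b,\qquad
\eta:=\sqrt T|\delta|\pto0 .
\]

\emph{The indicator.} Insert \eqref{eq:lin} into the definition of $D_i$ and multiply out. As $\delta$ is bounded, the terms that involve a remainder are at most $CF_i^2(T|s_i||\delta|^2+T|\delta|^3+|\delta|^2)$. On the event $\eta\le1$ this gives
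\begin{equation}\label{eq:quad}
D_i(\hat\theta)=D_i(\theta_0)+A_i\delta+\sel(Th_i\delta\delta'h_i)+O\bigl(U_i\eta^2/\sqrt T\bigr),
\qquad |A_i|\le C\sqrt T\,U_i .
\end{equation}
In particular $|D_i(\hat\theta)-D_i(\theta_0)|\le CU_i\eta$. Together with Lemma~\ref{lem:moments}(i), this proves \eqref{eq:close}.

Next, average \eqref{eq:quad} and multiply by $\sqrt n$. By Lemma~\ref{lem:moments}, the first three terms satisfy
\begin{align*}
\sqrt nD(\theta_0)-\sqrt nD^\ft(\theta_0)&=\sqrt n\,\E D_i(\theta_0)+\op(1)\pto\sqrt\rho\,\gamma,\\
\sqrt n\,\bar A\delta&=\E[A_i]\sqrt n\,\delta+\Op(\eta)\pto\sqrt\rho\,Ab,\\
\sel\bigl(\overline{h\omega\omega'h}\bigr)&\pto\sqrt\rho\,\lim\sel\bigl(\E[h_ibb'h_i]\bigr).
\end{align*}
The first line is identically zero for the target likelihood. The remainder is $\Op(|\omega|^2/\sqrt T)=\op(1)$. Adding these terms proves \eqref{eq:drift}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:main}}]
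Write $Z_i=D_i^\ft(\theta_0)$. Given all the $\G_i$, the $Z_i$ are independent and, by \eqref{eq:bartlett}, centered. Their average conditional variance tends to $V$, and $n^{-2}\sum_i\E_0|Z_i|^4\pto0$ by Lemma~\ref{lem:moments}(i). Lyapunov's theorem gives $\sqrt n\bar Z\dto\mathrm N(0,V)$ conditionally, in probability, and hence unconditionally.

The same fourth-moment bound gives $\overline{ZZ'}\pto V$ by Chebyshev's inequality. By \eqref{eq:close} and the Cauchy--Schwarz inequality, $\widehat V\pto V$. By \eqref{eq:drift}, $\sqrt nD(\hat\theta)\dto\mathrm N(\sqrt\rho\,\kappa,V)$, with $\rho=0$ for the target likelihood. Slutsky's lemma yields both parts. An $\op(1)$ term is also negligible conditionally, by Markov's inequality, so the two limits hold conditionally, in probability, as well.
\end{proof}

\section{Example: Neyman--Scott}\label{app:ns}

As a check on \eqref{eq:kappa}, let $Y_{it}\sim\mathrm N(\alpha_{i0},\theta_0)$ independently, and let $\hat\alpha_i$ be the sample mean. With $\zeta_i\sim\chi^2_{T-1}$, the profile derivatives at $\theta_0$ are
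\[
s_i=\frac{\zeta_i-T}{2T\theta_0},\qquad
h_i=\frac{T-2\zeta_i}{2T\theta_0^2},\qquad
\ell_{i,3}=\frac{3\zeta_i-T}{T\theta_0^3}.
\]
These give $H=-1/(2\theta_0^2)$, $b=-\theta_0$, $\gamma=3/(4\theta_0^2)$ and $A=1/(2\theta_0^3)$. Hence $\kappa=(\frac34-\frac12+\frac14)\theta_0^{-2}=1/(2\theta_0^2)$. Since $V=1/(2\theta_0^4)$, the noncentrality is $\rho/2$, in agreement with \citet{S26}.

\end{document}
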